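\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\algnotext{EndWhile}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{\bf Envy-Freeness in Random House Allocation Problems with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many houses are needed to house $n$ agents without envy when their random rankings contain ties.
For independent rankings that treat all houses symmetrically, and for any limiting distribution of the positions of the ties, we give a formula for the sharp threshold on the number of houses per agent.
The known threshold $e$ for strict rankings is a special case.
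In the same model, if every agent has at least three favorite houses, then with high probability either all agents can receive a favorite house or there is no envy-free assignment at all.
\end{abstract}

\section{Introduction}

An instance of the \emph{house allocation problem} consists of $n$ agents, $m\ge n$ houses, and a ranking of the houses for each agent.
An assignment gives each agent a different house, and it is \emph{envy-free} if nobody strictly prefers the house of another agent to her own.
\citet{GSV19} decide in polynomial time whether such an assignment exists, by repeatedly discarding sets of houses that are in excess demand.
They also prove that on the order of $n\log n$ houses are likely to suffice when the rankings are random.
The difficulty in their algorithm comes from ties: for strict rankings it would be enough to discard any house that two agents rank first among the remaining ones.
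Their random model, on the other hand, excludes ties.

This note asks how many houses the ties save.
Ties can help even when they do not involve favorite houses.
For instance, two agents who both rank three houses as $1\succ2\succ3$ have no envy-free assignment, whereas two agents with the ranking $1\succ 2\sim 3$ can take houses $2$ and $3$.
We should therefore expect the answer to depend on both the sizes and the positions of the ties.

To describe these, call any set $T$ of positive integers a \emph{pattern}.
An agent with pattern $T$ puts the houses in a uniformly random order, independently of the other agents, and cuts this order after each position in $T$.
The pieces are her indifference classes, from best to worst.
Thus $T=\{1,2,3,\dots\}$ gives a strict ranking, and $T=\{k\}$ gives an agent who approves $k$ houses and is indifferent among the others.
Different agents may have different patterns, and the patterns may depend on $n$.
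Every distribution over rankings that is invariant under renaming the houses arises from a random choice of pattern.

Our main result, Theorem~\ref{thm:main}, states that if the patterns have a limiting distribution $\mu$, then envy-free assignments appear sharply at $m/n=c(\mu)$, where $c(\mu)\in[1,e]$ is given by formula~\eqref{eq:c} below.
The classes need not have bounded size.
For example, ranking the houses in tied pairs lowers the threshold from $e\approx2.72$ to about $1.85$, and tied triples lower it to about $1.09$.
The second number reflects a change in behavior.
Theorem~\ref{thm:three} shows that once every agent has at least three favorite houses, the rest of the rankings is with high probability irrelevant to existence, and discarding houses no longer helps.

The closest earlier result is that of \citet{MS21}, who improved the bound of \citet{GSV19} to the sharp threshold $m/n=e$ for strict rankings.
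We are not aware of earlier work on this threshold in the presence of ties.
Randomly renaming the items in otherwise arbitrary preferences was proposed by \citet{BHPV23}, for allocations in which agents receive bundles.
Whether all agents can be matched to \emph{favorite} houses is the load threshold problem for cuckoo hashing \citep{DGM10,FP12,FM12}, and we rely on the formula of \citet{BLS13} for the size of a maximum matching in a sparse random graph.
In those works the graph is given in advance.
Here each discarded house can send agents further down their rankings, so the graph depends on its own obstructions.

\section{Our Results}

Write $[K]=\{1,\dots,K\}$, and let $M=[m]$ be the set of houses.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.
Let $\mu$ be the distribution of a random pattern $T$.
The agents' patterns $T_1,\dots,T_n$ \emph{converge to $\mu$} if, for all $K$ and $\tau\subseteq[K]$, the fraction of agents with $T_i\cap[K]=\tau$ tends to $\Pr[T\cap[K]=\tau]$.
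By compactness, every sequence of pattern profiles has a convergent subsequence.
We treat the patterns as deterministic.
Random patterns for which these fractions converge in probability are covered by conditioning on them.

Let $t_1<t_2<\cdots$ be the elements of $T$, and let $t_0=0$.
If $T$ is finite, we append one last element $\infty$.
The class sizes are $k_j=t_j-t_{j-1}$.
We use the conventions $0^0=1$, $1^\infty=1$, and $x^\infty=0$ for $x<1$.
For $q\in[0,1)$ and $x\in[0,1]$, define
\[
\phi_q(x)=\E\sum_{j\ge1}q^{t_{j-1}}x^{k_j},
\qquad
H(x)=x+(1-x)\ln(1-x)=\sum_{s\ge2}\frac{x^s}{s(s-1)}.
\]
Note that $H(1)=1$ and $H'(x)=-\ln(1-x)\ge x$.
The threshold will be
\begin{equation}\label{eq:c}
c(\mu)=\inf_{0\le q<1}G(q),
\qquad\text{where}\qquad
G(q)=\sup_{q<x\le1}\frac{\phi_q(x)-\phi_q(q)}{H(x)-H(q)}.
\end{equation}
Both $\phi_q$ and $H$ are nondecreasing and convex, and telescoping gives $\phi_q(1)-\phi_q(q)=1$.
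Hence
\begin{equation}\label{eq:bounds}
\frac1{1-H(q)}\le G(q)\le\frac1{(1-q)H'(q)}.
\end{equation}
The right-hand side equals $e$ at $q=1-1/e$, so $1\le c(\mu)\le e$.

We begin by describing the houses that must stay vacant.
Let $\F$ be a finite family of nonempty sets of houses, with repetitions allowed.
For $A\subseteq M$, let
\[
\delta_\F(A)=|\{C\in\F: C\subseteq A\}|-|A|,
\qquad
\Delta(\F)=\max_{A\subseteq M}\delta_\F(A).
\]
By the deficiency form of Hall's Theorem, $\Delta(\F)$ is the number of members left over by a maximum matching of the members of $\F$ to houses that they contain.
The following facts are standard in the theory of the decomposition of \citet{DM58}.

\begin{lemma}\label{lem:R}
The function $\delta_\F$ has a maximizer $R(\F)$ that is contained in all other maximizers.
If $\F\subseteq\F'$, then $R(\F)\subseteq R(\F')$.
Deleting a member $C$ lowers $\Delta(\F)$ by one if $C\subseteq R(\F)$, and leaves it unchanged otherwise.
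\end{lemma}

\begin{proof}
We have $\delta_\F(A\cup B)+\delta_\F(A\cap B)\ge\delta_\F(A)+\delta_\F(B)$, so the maximizers are closed under intersection.
For $A=R(\F)$ and $B=R(\F')$,
\[
0\ge\delta_{\F'}(A\cup B)-\delta_{\F'}(B)\ge\delta_\F(A\cup B)-\delta_\F(B)\ge\delta_\F(A)-\delta_\F(A\cap B).
\]
Thus $A\cap B$ maximizes $\delta_\F$, and $A\subseteq B$.
Finally, deleting $C$ lowers the maximum exactly when every maximizer contains $C$.
\end{proof}

A \emph{list} for an agent is a finite or infinite sequence $C_1,C_2,\dots$ of nonempty sets of houses such that each $C_j\setminus(C_1\cup\dots\cup C_{j-1})$ is either empty or her best indifference class that has not yet appeared.
In other words, a list reveals her classes in order, but it may repeat houses and it may stop early.
Algorithm~\ref{alg} is a variant of the algorithm of \citet{GSV19} that keeps every set it has seen, so that the discarded houses are a monotone function $R(\F)$ of the revealed sets.
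The counting argument in the next lemma is adapted from theirs; see also \citet{AS22} for the connection between envy and the Dulmage--Mendelsohn decomposition.

\begin{algorithm}
\caption{Revealing the Lists}\label{alg}
\begin{algorithmic}[1]
\State Each agent with a nonempty list makes its first set her \emph{current} set. Let $\F$ be the family of these sets.
\While{some agent's current set is contained in $R(\F)$ and is not the last set of her list}
\State The lowest-numbered such agent makes her next set current and adds it to $\F$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
At every stage of Algorithm~\ref{alg}, no envy-free assignment uses a house in $R(\F)$.
If all lists are infinite and the algorithm stops, then an envy-free assignment exists.
\end{lemma}

\begin{proof}
We prove the first statement by induction.
Let $R=R(\F)$, and let $R_0$ be its value at the previous stage, with $R_0=\emptyset$ at the start.
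By Lemma~\ref{lem:R}, every member of $\F$ that is not current lies in $R_0$.
Suppose that an envy-free assignment uses a house in $R$, and let $Y$ be the set of all houses in $R$ that it uses.
Since $\delta_\F(R\setminus Y)<\delta_\F(R)$, more than $|Y|$ members of $\F$ lie in $R$ and meet $Y$.
By induction $R_0$ is vacant, so these members are current sets and belong to different agents.
For each of these agents, the current set is the first set of her list that contains an assigned house.
She must therefore receive a house from it, and this house is in $Y$.
This is impossible for more than $|Y|$ agents.

For the second statement, let $R$ be the final value of $R(\F)$, so that no current set lies in $R$.
Given a set $Z$ of agents, let $W$ consist of the houses outside $R$ that appear in their current sets.
Then $\delta_\F(R)\ge\delta_\F(R\cup W)\ge\delta_\F(R)+|Z|-|W|$, so $|W|\ge|Z|$.
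By Hall's Theorem, the agents can be given distinct houses outside $R$ from their current sets.
Any house that an agent prefers to her own lies in $R$ and is vacant.
\end{proof}

Next, we examine $R(\F)$ for a random family.
A \emph{$k$-draw} is the set of houses obtained by sampling $k$ times from $M$, uniformly and with replacement.
Throughout, $o(m)$ terms are deterministic.

\begin{lemma}\label{lem:random}
For each $\sigma$ in a fixed finite set, fix an integer $k_\sigma\ge1$ and a real number $a_\sigma\ge0$.
Let $\F$ be a family of independent draws, with a group of $B_\sigma=a_\sigma m+o(m)$ many $k_\sigma$-draws for each $\sigma$.
Let $D_\sigma$ be the number of members of group $\sigma$ that lie in $R(\F)$.
Put $f(x)=\sum_\sigma a_\sigma x^{k_\sigma}$, and let $y$ be the smallest maximizer of $f-H$ on $[0,1]$.
\begin{itemize}
\item[(a)] W.h.p., $D_\sigma\ge a_\sigma y^{k_\sigma}m-o(m)$ for all $\sigma$, and $|R(\F)|\ge H(y)m-o(m)$.
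\item[(b)] If $y$ is the only maximizer, then $D_\sigma/m\to a_\sigma y^{k_\sigma}$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
We use Theorem~3 of \citet{BLS13}.
It concerns bipartite graphs that converge in the local weak sense to a unimodular two-type Galton--Watson tree, whose two degree distributions have finite means and generating functions $g$ and $h$.
It states that the fraction of vertices on the first side that a maximum matching leaves uncovered tends to
\[
\max_{0\le t\le1}\left\{g\Big(1-\frac{h'(1-t)}{h'(1)}\Big)-\frac{g'(1)}{h'(1)}\big(1-h(1-t)-th'(1-t)\big)\right\}.
\]
We may assume that $f\ne0$.
The incidence graph between $\F$ and $M$ has the standard local limit (in probability) with $g=f/f(1)$ and $h(s)=e^{d(s-1)}$, where $d=f'(1)$.
With $x=1-e^{-dt}$, the expression in braces becomes $(f(x)-H(x))/f(1)$.
For $x>1-e^{-d}$ we have $H'(x)>d\ge f'(x)$, so the maximum may be taken over all $x\in[0,1]$.
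Therefore
\begin{equation}\label{eq:BLS}
\Delta(\F)/m\longrightarrow\Psi(f):=\max_{0\le x\le1}\big(f(x)-H(x)\big)
\end{equation}
in probability and, by boundedness, in expectation.

Fix a group $\sigma$ with $a=a_\sigma>0$ and $k=k_\sigma$; the claims about other groups are trivial.
For $|\eta|<1$, let $f_\eta(x)=f(x)+\eta ax^k$, and let $y_\eta$ maximize $f_\eta-H$.
Evaluating $f-H$ at $y_\eta$ gives
\begin{equation}\label{eq:env}
\Psi(f_\eta)-\Psi(f)\le\eta ay_\eta^k.
\end{equation}
As $\eta\to0$, every limit point of $y_\eta$ maximizes $f-H$.

For (a), fix $\eta\in(0,1)$ and form $\F'$ by deleting $\lfloor\eta B_\sigma\rfloor$ uniformly chosen members of group $\sigma$.
By Chebyshev's inequality, w.h.p.\ at most $\eta D_\sigma+o(m)$ of them lie in $R(\F)$.
Evaluating $\delta_{\F'}$ at $R(\F)$ then gives $\Delta(\F')\ge\Delta(\F)-\eta D_\sigma-o(m)$.
Applying \eqref{eq:BLS} to both families and using \eqref{eq:env}, we get w.h.p.
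\[
\frac{D_\sigma}m\ge\frac{\Psi(f)-\Psi(f_{-\eta})}{\eta}-o(1)\ge ay_{-\eta}^k-o(1).
\]
Letting $\eta\to0$ proves the first bound.
The second follows because $|R(\F)|=\sum_\sigma D_\sigma-\Delta(\F)$ and $f(y)-\Psi(f)=H(y)$.

For (b), let $u(B)$ be the expectation of $\Delta$ when group $\sigma$ has $B$ members and the other groups are unchanged.
By Lemma~\ref{lem:R}, $u(B)-u(B-1)$ is the probability that a given member of the group lies in $R$, and this probability is nondecreasing in $B$.
Hence, for $\eta\in(0,1)$,
\[
\E D_\sigma=B_\sigma\big(u(B_\sigma)-u(B_\sigma-1)\big)\le\frac{u(B_\sigma+\lceil\eta B_\sigma\rceil)-u(B_\sigma)}{\eta}\le ay_\eta^km+o(m).
\]
Since now $y_\eta\to y$, we obtain $\limsup\E D_\sigma/m\le ay^k$.
As $D_\sigma\ge0$, this and the lower bound in (a) imply convergence in probability.
\end{proof}

Our last lemma shows that ties far down the rankings can be broken at little cost.
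Let $\phi_q^{+K}$ and $G^{+K}$ be defined like $\phi_q$ and $G$, with $T$ replaced by $T\cup\{K,K+1,\dots\}$.

\begin{lemma}\label{lem:truncate}
For every $\gamma>c(\mu)$, there are $q\in(0,1)$ and $K$ such that $G^{+K}(q)<\gamma$.
\end{lemma}

\begin{proof}
We will use the following bound twice: if $t_j<\infty$ and $q\le x<1$, then the derivative of $q^{t_{j-1}}x^{k_j}$ in $x$ is at most $t_jx^{t_j-1}$.
A term with $t_j=\infty$ vanishes for $x<1$.

First, we find $q>0$ with $G(q)<\gamma$.
This is immediate from \eqref{eq:c} unless $G(0)<\gamma$, so suppose that $G(0)<\gamma'<\gamma$.
Since $\phi_0(x)=\E x^{t_1}$ and $H(x)\sim x^2/2$ as $x\to0$, we have $\Pr[1\in T]=0$ and $2\Pr[2\in T]\le G(0)$.
Consequently, $\phi_q'(x)\le G(0)x+\sum_{t\ge3}tx^{t-1}$ for $q\le x<1$.
There is thus an $x_0\in(0,1)$ such that $\phi_q'(x)\le\gamma'H'(x)$ whenever $q\le x\le x_0$.
If $q\in(0,x_0)$ is small enough, then for all $x\ge x_0$ we also have
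\[
\phi_q(x)-\phi_q(q)\le\phi_0(x)+\frac q{1-q}\le G(0)H(x)+\frac q{1-q}\le\gamma'\big(H(x)-H(q)\big).
\]
For such $q$, we get $G(q)\le\gamma'<\gamma$.

Now fix $q>0$ with $G(q)<\gamma$.
By \eqref{eq:bounds}, there is an $x_1\in(q,1)$ with $1/(H(x_1)-H(q))<\gamma$.
This quantity bounds the ratio defining $G^{+K}(q)$ for $x\ge x_1$, because the numerator is at most $1$.
The terms with $t_j<K$ are the same in $\phi_q$ and $\phi_q^{+K}$.
For $x\le x_1$, the ratio is therefore at most $G(q)+q^{-1}\sum_{t\ge K}tx_1^{t-1}$, which is less than $\gamma$ for large $K$.
\end{proof}

We can now determine the threshold.
Informally, if the algorithm discards a class of size $k$ with probability $q^k$, then an agent reveals her $j$th class with probability $q^{t_{j-1}}$.
The revealed family then corresponds to $f=(n/m)\phi_q$ in Lemma~\ref{lem:random}, and the algorithm can stop if the maximizer of $f-H$ does not exceed $q$.

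\begin{theorem}\label{thm:main}
Suppose that the agents' patterns converge to $\mu$, and let $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $m\ge(c(\mu)+\varepsilon)n$, then w.h.p.\ an envy-free assignment exists.
\item[(b)] If $n\le m\le(c(\mu)-\varepsilon)n$, then w.h.p.\ no envy-free assignment exists.
\end{itemize}
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $n/m\to\alpha\in[0,1]$.
Both parts use a constant $K$ and the following two devices.

First, as in the classical analysis of random stable marriages \citep{Knuth76}, we sample with replacement.
Each agent samples an infinite sequence of independent uniform houses, and her random order is the order of first appearance.
The event $\mathcal E$ that no agent repeats a house within her first $K$ samples has probability at least $(1-K^2/m)^n$, which is bounded away from $0$.
Given $\mathcal E$, the orders are still independent and uniform.
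We will cut the sequences into consecutive pieces, which are independent draws and form valid lists when $\mathcal E$ holds.
Algorithm~\ref{alg} can be run on these pieces whether or not $\mathcal E$ holds, and whatever is true of the run w.h.p.\ remains so given $\mathcal E$.

Second, the run has the same distribution if the draws come from common \emph{streams}.
These are independent infinite sequences of independent draws, with one draw size for each stream.
An agent who needs a new set takes the first unused member of a prescribed stream of the right size.

\medskip\noindent\emph{Part (a).}
Choose $\gamma>c(\mu)$ with $\alpha\gamma<1$, and take $q$ and $K$ from Lemma~\ref{lem:truncate}.
Write $\phi=\phi_q^{+K}$, which is a strictly increasing polynomial on $[0,1]$.
If $\beta<\beta'$, and $x$ and $x'$ maximize $\beta\phi-H$ and $\beta'\phi-H$ respectively, then $(\beta'-\beta)(\phi(x')-\phi(x))\ge0$, so $x\le x'$.
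It follows that the maximizer is unique for all but countably many $\beta$.
Fix $\beta\in(\alpha,1/\gamma)$ for which there is a unique maximizer $y$.
Since $\beta G^{+K}(q)<1$ and $q>0$, the function $\beta\phi-H$ is smaller on $(q,1]$ than at $q$, and its derivative at $q$ is negative.
Hence $y<q$.

An assignment that is envy-free after ties are broken was also envy-free before.
We may therefore replace each $T_i$ by $T_i\cup\{K,K+1,\dots\}$.
The \emph{type} of an agent is the intersection $\tau=\{t_1<\dots<t_r=K\}$ of her new pattern with $[K]$.
Let $p_\tau$ be the limiting fraction of agents of type $\tau$.
The $o(n)$ agents whose types have $p_\tau=0$ are called \emph{exceptional}, and we break all of their ties.

For each type with $p_\tau>0$ and each $j\le r$, create a stream $(\tau,j)$ of $k_j$-draws.
Create also a stream $0$ of $1$-draws.
An agent of type $\tau$ takes her first $r$ sets from streams $(\tau,1),\dots,(\tau,r)$ and all later sets from stream $0$.
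Exceptional agents use stream $0$ only.
Put
\[
a_{\tau,j}=\beta p_\tau q^{t_{j-1}},\qquad a_0=\frac{\beta q^K}{1-q},
\]
and let $\F^*$ consist of the first $\lceil a_\sigma m\rceil$ members of each stream $\sigma$.
Lemma~\ref{lem:random}(b) applies to $\F^*$ with $f=\beta\phi$.
Since $y<q$, there is a constant $\eta>0$ such that w.h.p.
\[
D_\sigma\le(a_\sigma q^{k_\sigma}-\eta)m\qquad\text{for every stream }\sigma.
\]

Assume that these inequalities hold and that $n$ is large.
We claim that the algorithm never requests a set outside $\F^*$.
Otherwise, consider the first such request.
Until then $\F\subseteq\F^*$, and so $R(\F)\subseteq R(\F^*)$.
Each request so far, other than an agent's first, was thus caused by a different member of $\F^*$ lying in $R(\F^*)$.
Including the present request, the number of requests is at most
\begin{align*}
\alpha p_\tau m+o(m)&\le a_{\tau,1}m&&\text{for stream }(\tau,1),\\
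D_{\tau,j}&\le a_{\tau,j+1}m&&\text{for stream }(\tau,j+1),\\
o(m)+\sum_\tau D_{\tau,|\tau|}+D_0&\le(\beta q^K+qa_0)m=a_0m&&\text{for stream }0.
\end{align*}
So the requested set is in $\F^*$ after all, which proves the claim.
The algorithm therefore stops, and Lemma~\ref{lem:alg} yields an envy-free assignment.

\medskip\noindent\emph{Part (b).}
Now $\alpha c(\mu)>1$.
For a given $K$, let the type of agent $i$ be $\tau=T_i\cap[K]=\{t_1<\dots<t_r\}$, where possibly $r=0$, and let $p_\tau$ again be the limiting fraction of this type.
Her list consists of just $r$ sets, the $j$th of which comes from a stream $(\tau,j)$ of $k_j$-draws.
Let $\F$ be the family with which the algorithm stops.

For $s=0,1,\dots$, we define numbers $a^s_{\tau,j}$ recursively.
Given these numbers, let $f_s(x)=\sum_{\tau,j}a^s_{\tau,j}x^{k_j}$, and let $y_s$ be the smallest maximizer of $f_s-H$.
The recursion is
\[
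a^s_{\tau,1}=\alpha p_\tau,\qquad a^0_{\tau,j+1}=0,\qquad a^{s+1}_{\tau,j+1}=a^s_{\tau,j}\,y_s^{k_j}\qquad(1\le j<r).
\]
We claim that for each fixed $s$, w.h.p.\ $\F$ contains the first $a^s_\sigma m-o(m)$ members of each stream $\sigma$.
For $s=0$, these are among the agents' first sets.
Suppose that the claim holds for $s$, and let $\F_s$ consist of these initial segments, whose lengths are deterministic.
Then w.h.p.\ $R(\F_s)\subseteq R(\F)$.
By Lemma~\ref{lem:random}(a) applied to $\F_s$, w.h.p.\ at least $a^s_{\tau,j}y_s^{k_j}m-o(m)$ used members of stream $(\tau,j)$ lie in $R(\F)$.
They belong to different agents.
If $j<r$, each of these agents has taken a set from stream $(\tau,j+1)$, because the algorithm has stopped.
This proves the claim.
Lemma~\ref{lem:random}(a) also gives, for each fixed $s$,
\begin{equation}\label{eq:vacant}
|R(\F)|\ge H(y_s)m-o(m)\qquad\text{w.h.p.}
\end{equation}

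Adding a nondecreasing function to $f_s-H$ cannot lower its smallest maximizer.
By induction, $a^s_\sigma$ and $y_s$ are therefore nondecreasing in $s$.
Let $q_K=\lim_s y_s$.
Then $a^s_{\tau,j}\to\alpha p_\tau q_K^{t_{j-1}}$, so $f_s$ converges uniformly to $\alpha\phi^{-K}_{q_K}$, where
\[
\phi_q^{-K}(x)=\E\sum_{j:\,t_j\le K}q^{t_{j-1}}x^{k_j}.
\]
It follows that $q_K$ maximizes $\alpha\phi^{-K}_{q_K}-H$.

Suppose that $H(q_K)\le1-\alpha$ for all $K$.
Along a subsequence, $q_K$ tends to some $q$ with $H(q)\le1-\alpha$; in particular, $q<1$.
For every $z<1$, the polynomials $\phi^{-K}$ converge to $\phi$ uniformly when both variables lie in $[0,z]$, with error at most $\sum_{t>K}z^t$.
Passing to the limit, we obtain
\[
\alpha\big(\phi_q(x)-\phi_q(q)\big)\le H(x)-H(q)\qquad\text{for all }x\in(q,1).
\]
This also holds for $x=1$, where it reads $\alpha\le1-H(q)$.
Hence $\alpha G(q)\le1$, contrary to $\alpha c(\mu)>1$.

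We can therefore fix $K$ and $s$ with $H(y_s)>1-\alpha$.
By \eqref{eq:vacant} and Lemma~\ref{lem:alg}, w.h.p.\ an envy-free assignment would have to leave more than $m-n$ houses vacant, so none exists.
\end{proof}

We evaluate the threshold in four examples.
In the first three, we use the fact that if $\phi_q'/H'$ is decreasing, then the supremum of the ratio in \eqref{eq:c} over $x\in(q,1)$ is its limit as $x\downarrow q$.

\begin{itemize}
\item Suppose that all classes have size $k$, so that $\phi_q(x)=x^k/(1-q^k)$.
For $k\le2$, the function $x^{k-1}/H'(x)$ is decreasing, and
\[
c=\min_{0<q<1}\frac{kq^{k-1}}{-(1-q^k)\ln(1-q)}.
\]
For $k=1$ this is the threshold $e$ of \citet{MS21}, and for $k=2$ it is about $1.848$.

\item Suppose that every agent approves $k$ houses, that is, $T=\{k\}$.
For $k\le2$, we get
\[
c=\min_{0<q<1}\max\left\{\frac{kq^{k-1}}{H'(q)},\frac1{1-H(q)}\right\}.
\]
This is about $1.240$ for $k=1$ and about $1.307$ for $k=2$.
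Theorem~\ref{thm:three} below gives values less than $1.09$ for all $k\ge3$, so two approvals require the most houses.

\item Suppose that the agents grade the houses independently and uniformly on a scale with $L$ grades, where $m/L\to\theta\in(0,\infty)$.
In the limit, the class sizes are independent Poisson variables of mean $\theta$ conditioned to be positive.
Hence
\[
\phi_q(x)-\phi_q(q)=\frac{e^{\theta x}-e^{\theta q}}{e^\theta-e^{\theta q}}.
\]
With as many grades as houses, $1/c=\max_q\,(e^{1-q}-1)H'(q)$, and $c\approx2.20$.

\item For independent utilities from a fixed distribution with atoms, a threshold constant need not exist.
Let each utility equal $\ell\in\{0,1,\dots\}$ with probability $p_\ell=e^{-1}/\ell!$, and let $\ell\to\infty$.
If $mp_\ell\sim\sqrt\ell$, then $mp_{\ell+1}\to0$ and a typical agent has about $\sqrt\ell$ favorite houses.
The limiting pattern is empty, and $c=1$.
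If instead $mp_\ell\to1$, the limiting pattern is $\{Z\}\setminus\{0\}$ with $Z$ Poisson of mean $1$.
Then $G(q)\ge\max\{1/(eH'(q)),\,1/(1-H(q))\}$, so $c>1$.
For $m=\lceil\gamma n\rceil$ with a constant $\gamma>1$ close enough to $1$, the probability that an envy-free assignment exists thus has lower limit $0$ and upper limit $1$.
\end{itemize}

In general, the supremum in \eqref{eq:c} cannot be replaced by the limit as $x\downarrow q$; for classes of size three, doing so would give the value $0$.
The reason is that excess demand then first appears on a set of houses of linear size.
We now show that the market cannot afford to lose such a set.

\begin{theorem}\label{thm:three}
Suppose that every agent's pattern gives her at least three favorite houses.
For any $m=m(n)\ge n$, w.h.p.\ either some assignment gives every agent a favorite house, or no envy-free assignment exists.
If in addition the patterns converge to $\mu$, then
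\[
c(\mu)=\max_{0<x\le1}\frac{\E x^{t_1}}{H(x)}.
\]
\end{theorem}

\begin{proof}
Theorem~1.1 of \citet{FP12} implies that if each of at most $0.9m$ agents independently picks three distinct houses uniformly at random, then w.h.p.\ all agents can be matched to houses they picked; the exact constant is $0.917\ldots$.
We may therefore assume that $n>0.9m$.

Let $\F$ be the family of the agents' top classes.
A given top class lies in a given set of $s$ houses with probability at most $(s/m)^3$.
The probability that, for some $1\le s\le m/10$, a set of $s$ houses contains at least $s$ top classes is thus at most
\[
\sum_{1\le s\le m/10}\binom ms\binom ns\Big(\frac sm\Big)^{3s}\le\sum_{1\le s\le m/10}\Big(\frac{e^2s}m\Big)^s.
\]
This tends to $0$, because each term does and the terms are bounded by the summable sequence $(e^2/10)^s$.
Suppose that there is no such set, and that the agents cannot all receive favorite houses.
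Then $\Delta(\F)>0$, so $R(\F)$ is nonempty and contains more than $|R(\F)|$ top classes.
Hence $|R(\F)|>m/10>m-n$, and Lemma~\ref{lem:alg} rules out an envy-free assignment.

For the formula, we must show that the supremum $G(0)$ is attained and that $G(q)\ge G(0)$ for all $q$.
Let $z=1-e^{-2}$.
Since $H$ has nonnegative Taylor coefficients, $xH'(x)/H(x)$ is nondecreasing, and its value at $z$ is $2(1-e^{-2})/(1-3e^{-2})<3$.
Thus $x^k/H(x)$ is nondecreasing on $(0,z]$ for each $k\ge3$, and so is $\phi_0/H$.
Being upper semicontinuous, $\phi_0/H$ attains its supremum $G(0)$ at some $x^*\in[z,1]$.
If $q<x^*$, then since $\phi_q-\phi_0$ is nondecreasing,
\[
\phi_q(x^*)-\phi_q(q)\ge\phi_0(x^*)-\phi_0(q)\ge G(0)\big(H(x^*)-H(q)\big).
\]
If $q\ge x^*$, then \eqref{eq:bounds} gives $G(q)\ge1/(1-H(z))=e^2/3>2$, whereas $G(0)\le2$ because $\phi_0(x)\le x^2\le2H(x)$.
\end{proof}

When every agent has exactly $k\ge3$ favorite houses, the threshold is therefore the reciprocal of the load threshold for cuckoo hashing with $k$ choices, whatever the rest of the patterns may be.
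It is about $1.089$ for $k=3$ and about $1.024$ for $k=4$.

Finally, \citet{GSV19} observed that an instance can have envy-free assignments of which none is Pareto optimal.
This happens exactly when an envy-free assignment exists but the agents cannot all receive favorite houses.
Indeed, an assignment of favorite houses has both properties.
If there is no such assignment, then by Lemma~\ref{lem:alg} some agent's entire top class is vacant in every envy-free assignment, and moving her there is a Pareto improvement.
By Theorem~\ref{thm:three}, the conflict has vanishing probability for every $m\ge n$ when each agent has at least three favorite houses.
The number three cannot be lowered.
If the houses are ranked in tied pairs and $m/n$ tends to a limit in $(1.85,2)$, then w.h.p.\ an envy-free assignment exists by Theorem~\ref{thm:main}.
At the same time, \eqref{eq:BLS} with $f(x)=\alpha x^2$ and $\alpha=\lim n/m>1/2$ shows that w.h.p.\ the agents cannot all receive favorite houses.

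\end{document}
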